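# A Short Proof of Convergence for Value Decomposition in Deep Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dou, Kuba and Yang (2022) stated two convergence theorems for multi-agent fitted Q-iteration (MA-FQI) with additive neural critics. The first concerns decomposable games and rests on earlier theorems about error propagation, regression, covering numbers and network approximation. We prove it from scratch by four short arguments, quoting none of those theorems. We recover the bound that their proof derives, without its factor $\sqrt{\log N}$. For an admissible architecture of constant depth, we also improve on the smaller power of $\log n$ in their statement. Their second theorem concerns non-decomposable games. We show that it is false as printed, and prove a corrected version with the same statistical rate for every discount factor below $1/N$.

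## 1 Introduction

Value decomposition lets cooperating agents train one critic and then act independently. In the value-decomposition network of Sunehag et al. (2017), the critic is a sum of local critics, and each agent maximizes its own summand. Wang et al. (2021) analyzed the tabular form of this method and showed that it can diverge. Dou, Kuba and Yang (2022), henceforth DKY, studied continuous states and ReLU critics.

For decomposable games, DKY reduce the problem to the single-agent theory of Fan et al. (2020), which builds on Munos and Szepesvári (2008) and Schmidt-Hieber (2020). Most of the work lies in those papers. Chen and Jiang (2019) give a shorter analysis for finite classes under a uniform coverage bound. More recently, Halgryn et al. (2026) treat dependent data, again using the propagation theorem of Fan et al. Nagler (2026) simplifies several standard network constructions and uses bit extraction to obtain sharp rates for fully connected networks.

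Our proof shortens the three main stages of the argument.

- **Propagation.** One scalar recursion replaces the products and inverses of transition operators. It adapts the recursion of Chen and Jiang.
- **Regression.** One exponential moment replaces the ghost sample and the comparison of empirical and population norms. The method goes back to Barron (1991) and Zhang (2006). The bound survives averaging, so no union bound over iterations is needed.
- **Approximation.** We approximate each target by a *bounded number* of univariate piecewise linear maps, and convert to a network once, at the end. We need no partition of unity, no bit extraction, and no tracking of the sizes of subnetworks.

The devices in the last stage are known. Squaring by a sawtooth is due to Yarotsky (2017), and constant depth to Petersen and Voigtlaender (2018). Lu et al. (2021) use wide sawtooth functions, coefficient look-up and medians. Siegel (2023) and Nagler take medians of few copies, and Nagler also rescales to bounded weights. Our rounding and composition estimates follow Schmidt-Hieber. Our contribution is to reduce these ideas to a short, complete proof.

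For non-decomposable games, we measure errors by their oscillation, the span seminorm of Puterman (1994). The projected Bellman operator then contracts with factor $N\gamma$, and this factor is sharp.

## 2 Preliminaries & Background

### 2.1 Multi-Agent Markov Games

There are $N\ge2$ agents, each with state space $\mathcal S=[0,1]^d$ and finite action space $\mathcal A$, where $|\mathcal A|\ge2$. We write $x=(s,a)$ for a joint state-action pair and $x^i=(s^i,a^i)$ for the part belonging to agent $i$. The game has kernel $\mathbb P$, reward $|R|\le R_{\max}$ and discount factor $\gamma\in[0,1)$. Put
$$Q_{\max}=\frac{R_{\max}}{1-\gamma},\qquad V_f(s)=\max_a f(s,a),\qquad Tf=R+\gamma\,\mathbb PV_f .$$
The optimal Q-function satisfies $TQ^*=Q^*$. Let $V^*=V_{Q^*}$, and let $\pi^*$ be greedy for $Q^*$.

Let $\pi$ be greedy for a bounded function $f$, and let $e=f-Q^*$. Evaluating each maximum at the other's maximizer gives
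$$e(s,\pi^*(s))\le V_f(s)-V^*(s)\le e(s,\pi(s)).\tag{1}$$
Along a trajectory of $\pi$, the Bellman equations give
$$(Q^*-Q^\pi)(x_0)=\gamma\,\mathbb E[V^*(s_1)-Q^*(x_1)]+\gamma\,\mathbb E(Q^*-Q^\pi)(x_1).$$
Iterating this identity, as in Kakade and Langford (2002), and using (1), we get
$$0\le (Q^*-Q^\pi)(x_0)\le\sum_{t\ge1}\gamma^t\,\mathbb E\big[e(s_t,\pi(s_t))-e(s_t,\pi^*(s_t))\big].\tag{2}$$

### 2.2 Value Decomposition and MA-FQI

A function is *additive* if it has the form $\sum_i f_i(x^i)$. The class of such sums with every $f_i\in\mathcal M$ is written $\mathcal M^{\oplus N}$. An additive function has a *decentralized* greedy policy, meaning one in which $a^i$ depends only on $s^i$.

MA-FQI uses an additive class $\mathcal F$, an initial critic $Q_0\in\mathcal F$ and a sampling distribution $\sigma$. In round $k=1,\dots,K$ it draws $n$ fresh independent pairs $X_j\sim\sigma$, with successor states $s_j'$, and computes
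$$Y_j=R(X_j)+\gamma V_{Q_{k-1}}(s'_j),\qquad Q_k\in\arg\min_{f\in\mathcal F}\sum_{j=1}^n\big(f(X_j)-Y_j\big)^2 .$$
Any measurable choice of minimizer is allowed. We write $\pi_k$ for the decentralized greedy policy of $Q_k$, and $e_k=Q_k-Q^*$.

## 3 Decomposable Games

**Definition 3.1 (Decomposable Game; DKY).** A game is decomposable if $R(x)=\sum_iR_i(x^i)$ and $\mathbb P(\cdot\mid x)=\sum_iF_i(\cdot\mid x^i)$.

In such a game $Tf$ is additive for every bounded $f$. Hence $Q^*=TQ^*$ is additive, and we may take $\pi^*$ to be decentralized. This is our only use of the definition.

## 4 Convergence Analysis in Decomposable Games

We first describe the critics and their targets.

**Definition 4.1 (Sparse ReLU Critics).** An architecture specifies a number $L$ of hidden layers, their widths, and a sparsity $s^*$. Its ReLU networks have a linear output and at most $s^*$ nonzero weights and biases, all in $[-1,1]$. A function $f$ belongs to $\mathcal F_{\rm net}$ if every $f(\cdot,a)$ is such a network and is bounded by $Q_{\max}/N$ on $\mathcal S$. In this section $\mathcal F=\mathcal F_{\rm net}^{\oplus N}$.

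**Definition 4.2 (Hölder Class).** A function on a box is $(\beta,B)$-Hölder if its derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $B$, and those of order $k$ are $(\beta-k)$-Hölder continuous with constant $B$.

Let $\mathcal G$ consist of the compositions $g=g_q\circ\dots\circ g_1:\mathcal S\to\mathbb R$ with $\|g\|_\infty\le Q_{\max}/N$. Here $g_j$ is defined on a fixed box, and each of its components is a $(\beta_j,B_j)$-Hölder function of $t_j$ variables. A function $g$ belongs to $\mathcal G_{\rm H}$ if every $g(\cdot,a)$ lies in $\mathcal G$. Put
$$\beta_j^*=\beta_j\prod_{l>j}\min(\beta_l,1),\qquad r=\min_j\frac{\beta_j^*}{t_j},\qquad\alpha^*=\frac1{2r+1}=\max_j\frac{t_j}{2\beta_j^*+t_j}.$$

The next two assumptions are those of DKY.

**Assumption 4.1.** $Tf\in\mathcal G_{\rm H}^{\oplus N}$ for every $f\in\mathcal F$.

**Assumption 4.2 (Concentration Coefficients).** Let $\kappa_t=\sup_\nu\mathbb E_\sigma(d\nu/d\sigma)^2$. Here $\nu$ ranges over the laws of $x_t$ when $x_0\sim\mu$ and later actions follow any sequence of decentralized policies. We assume that
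$$\phi=(1-\gamma)^2\sum_{t\ge1}t\gamma^{t-1}\kappa_t<\infty .$$

Let $\psi$ be the same expression with $\sqrt{\kappa_t}$ in place of $\kappa_t$. The agents can always play the joint action that is least likely under $\sigma$, so Cauchy–Schwarz gives $\kappa_t\ge|\mathcal A|^N$. Thus
$$\psi\le|\mathcal A|^{-N/2}\phi.\tag{3}$$

Let $H$ be one plus the largest width, including the input width. For a constant $\xi^*>1$, DKY require hidden widths at least $d$ and
$$L=O\big((\log n)^{\xi^*}\big),\qquad H=O(n^{\xi^*}),\qquad s^*=\Theta\big(n^{\alpha^*}(\log n)^{\xi^*}\big).\tag{4}$$
The Hölder parameters are fixed, so DKY's growth condition on them holds automatically. Constants in this section and in Appendix A may depend on these parameters and on the constants in the architecture conditions. They never depend on $N,|\mathcal A|,n,K,\gamma$ or $R_{\max}$.

### 4.1 Theoretical Properties of MA-FQI

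The first lemma reduces the policy loss to an average of the errors $\epsilon_k=\|Q_k-TQ_{k-1}\|_\sigma$, where $\|\cdot\|_\sigma$ is the $L^2(\sigma)$ norm.

**Lemma 4.1 (Error Propagation).** In a decomposable game under Assumption 4.2, there are deterministic weights $w_k\ge0$ with sum one such that
$$\|Q^*-Q^{\pi_K}\|_{1,\mu}\le\frac{2\psi\gamma}{(1-\gamma)^2}\sum_{k=1}^Kw_k\epsilon_k+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}.$$

The second bounds each error in a form that can be averaged.

**Lemma 4.2 (One-step Error).** Let $X\sim\sigma$ and $h(X)=\mathbb E[Y\mid X]$. Suppose that $Y$ and all members of $\mathcal F$ are bounded by $U$, and that $\mathcal F$ contains a sup-norm $\rho$-net of size $\mathcal N$. Let $\hat f$ be a least-squares fit to $n$ independent copies of $(X,Y)$, and let $\tau=n/(128U^2)$. Then, for every $g\in\mathcal F$,
$$\mathbb E\exp\big(\tau\|\hat f-h\|_\sigma^2\big)\le\sqrt{\mathcal N}\,\exp\big(3\tau\|g-h\|_\sigma^2+12\tau U\rho\big).$$

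It remains to supply the net and the comparison function $g$.

**Lemma 4.3 (Covering).** Let $\bar s$ be the smaller of $s^*$ and the total number of parameters in the architecture. Then $\mathcal F$ contains an $N/n$-net with $\log\mathcal N\le CN|\mathcal A|\,\bar sL\log(nH)$.

Fix a large integer constant $C_0\ge d$. For an integer $m\ge2$, call an architecture *$m$-rich* if:

- $L\ge C_0$ and $s^*\ge C_0(m+L)$;
- all hidden widths are at least $C_0$;
- the odd-numbered layers among the first $C_0$ have width at least $C_0m$.

**Lemma 4.4 (Approximation).** In an $m$-rich architecture, every $g\in\mathcal G_{\rm H}$ is within $Cm^{-r}$ of a member of $\mathcal F_{\rm net}$ in the sup norm.

Together these lemmas give the main result.

**Theorem 4.1 (Main Theorem 1: Decomposable Setting).** Consider a decomposable game under Assumptions 4.1 and 4.2. Let $n\ge3$, and let the architecture satisfy (4) and be $m$-rich with $m=\Theta(n^{\alpha^*})$. Then, both in expectation and with probability at least $1-\exp(-n^{\alpha^*})$,
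$$\|Q^*-Q^{\pi_K}\|_{1,\mu}\le\frac{C\psi\gamma}{(1-\gamma)^2}\Big(N+Q_{\max}\sqrt{N|\mathcal A|}\,(\log n)^{\zeta}\Big)n^{-(1-\alpha^*)/2}+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max},$$
with $\zeta=\xi^*+\frac12$. If $L=C_0$ and the widths alternate between $C_0m$ and $C_0$, the bound holds with $\zeta=\frac12$.

Appendix A contains all five proofs.

**Remark 4.1 (Comparison of Bounds).** DKY's proof ends with the coefficient $\phi$, the exponent $\xi^*+\frac12$ and the factor $Q_{\max}\sqrt{N|\mathcal A|\log N}$. Theorem 4.1 implies that bound by (3).

Their statement instead prints the exponent $\alpha^*+\frac12$. The alternating architecture satisfies (4) and does better. The printed exponent cannot hold for *every* architecture satisfying (4), as Appendix C.1 shows.

Their statement also omits $Q_{\max}$. We can do so too when $R_{\max}=\|R\|_\infty$ and $n$ is large enough that $m\ge Q_{\max}/N$. Summing $m$ biases per agent then puts the constants $\pm Q_{\max}$ in $\mathcal F$. Assumption 4.1 gives $|R\pm\gamma Q_{\max}|\le NB_q$, hence $Q_{\max}\le NB_q$. By (3), $\psi Q_{\max}\le 2B_q\phi$.

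**Remark 4.2 (Conventions).** We have made explicit two conditions that DKY's approximation step presupposes: the networks are large enough, and the members of $\mathcal G_{\rm H}$ obey the same bound $Q_{\max}/N$ as the networks approximating them. DKY also print $\beta_q^*=1$ where the empty product gives $\beta_q$. For $\beta_q\ge1$ our proof works with either value. For $\beta_q<1$ the printed value would assign the Lipschitz rate to rougher functions, and we treat it as a misprint.

## 5 Convergence Analysis in Non-decomposable Games

We now drop decomposability and, following DKY, use two-layer critics. Let $\mathcal F(B,M)$ consist of the functions
$$f(s,a)=\sum_{l=1}^Mc_l^a\big(\langle v_l^a,s\rangle+b_l^a\big)_+,\qquad\max_a\sum_l|c_l^a|\big(\|v_l^a\|_1+|b_l^a|\big)\le B.$$
Let $\overline{\mathcal F}(B)$ be the uniform closure of $\bigcup_M\mathcal F(B,M)$. Its members are bounded by $B$ and are $B$-Lipschitz for $\|\cdot\|_\infty$. We take $\mathcal F=\mathcal F(B,M)^{\oplus N}$ and $Q_0=0$.

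For a product measure $\sigma$, define
$$\Pi f=\sum_i\mathbb E_\sigma[f\mid x^i]-(N-1)\mathbb E_\sigma f,$$
where conditioning means integrating out the other coordinates. This is Hoeffding's projection, which DKY also use. It fixes additive functions. Since $\mathbb E_\sigma[f-\Pi f\mid x^i]=0$, the residual is orthogonal to them.

**Assumption 5.1.**

1. $Q^*$ is additive.
2. $\sigma=\prod_i\sigma_i$, and each $\sigma_i$ has density at least $c_\sigma>0$.
3. $\Pi Tf\in\overline{\mathcal F}(B)^{\oplus N}$ for every $f\in\mathcal F$.

DKY state part 1 and assume part 2 during their proof. They obtain the regularity in part 3 by bounding a Fourier spectral norm by a multiple of the sup norm, which is not valid. Their theorem also claims an algorithmic error of $8\gamma^{K+1}R_{\max}/(1-\gamma)^3$. Both points need correction.

**Proposition 5.1.** Fix $B>0$, and let $N\gamma>0$ be sufficiently small.

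(a) Under parts 1 and 2 alone, the loss can equal $\gamma/(1-\gamma)$ for each fixed $K$, with probability tending to one as $n,M\to\infty$.

(b) Under all three parts, no algorithmic error of order $\lambda_0^K$ with $\lambda_0<N\gamma$ holds uniformly over games.

The examples are in Appendix C.2. For the positive result, write $\operatorname{osc}f=\sup f-\inf f$ and $u_k=Q_k-\Pi TQ_{k-1}$. The following lemmas hold under Assumption 5.1.

**Lemma 5.1.** For bounded $f,g$, we have $\operatorname{osc}(\Pi Tf-\Pi Tg)\le N\gamma\operatorname{osc}(f-g)$.

**Lemma 5.2.** If $u$ is a difference of two members of $\overline{\mathcal F}(B)^{\oplus N}$, then
$$\operatorname{osc}u\le c_1B\|u\|_\sigma^{2/(d+2)},\qquad c_1=8N(4c_\sigma B^2)^{-1/(d+2)}.$$

**Lemma 5.3.** Let $U=NB+R_{\max}$, and let $w_k\ge0$ be deterministic with sum at most one. For an absolute constant $C$, with probability at least $1-\delta$,
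$$\sum_kw_k\|u_k\|_\sigma^2\le\mathcal E:=\frac{NB^2}M+CU^2\sqrt{\frac{|\mathcal A|\log(2d)+\log(1/\delta)}n}.$$

**Theorem 5.1 (Main Theorem 2: Non-decomposable Setting, Corrected).** Under Assumption 5.1, if $N\gamma<1$, then with probability at least $1-\delta$,
$$\|Q^*-Q^{\pi_K}\|_\infty\le\frac{2\gamma(N\gamma)^K}{(1-\gamma)^2}R_{\max}+\frac{c_1B\gamma}{(1-N\gamma)(1-\gamma)}\,\mathcal E^{1/(d+2)}.$$

The proofs are in Appendix B. The second term has the order $(M^{-1}+n^{-1/2})^{1/(d+2)}$ that DKY claim for $\gamma\ll N^{-2}$.

## 6 Conclusion

Convergence of MA-FQI in decomposable games follows from a scalar recursion, an exponential moment, a rounding argument and a construction of bounded depth. Outside these games, additivity of $Q^*$ does not suffice for critics of fixed path norm. With regular projected targets and $N\gamma<1$, convergence is restored at the sharp geometric rate $N\gamma$. We do not know whether regularity of $Q^*$ alone would be enough.

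## References

- A. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- Z. Dou, J. G. Kuba and Y. Yang. Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning. arXiv preprint, 2022.
- J. Fan, Z. Wang, Y. Xie and Z. Yang. A theoretical analysis of deep Q-learning. *L4DC*, 2020; arXiv:1901.00137.
- L. Halgryn, S. Langer, J. M. Meylahn and E. M. Hahn. Beyond the independence assumption: finite-sample guarantees for deep Q-learning under τ-mixing. arXiv:2605.06373, 2026.
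- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.
- T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
- P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 2018.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
- J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023.
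- P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.
- J. Wang, Z. Ren, B. Han, J. Ye and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory*, 2006.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

Let $[f]_t=\sup_\nu\mathbb E_\nu f$, over the laws $\nu$ of $x_t$ in Assumption 4.2. This functional is subadditive, and $[f]_t\le\sqrt{\kappa_t}\|f\|_\sigma$ by Cauchy–Schwarz. We have
$$e_k=(Q_k-TQ_{k-1})+\gamma\,\mathbb P(V_{Q_{k-1}}-V^*).$$
Both $\pi_{k-1}$ and $\pi^*$ are decentralized, so (1) gives, for either sign,
$$[\pm e_k]_t\le\sqrt{\kappa_t}\,\epsilon_k+\gamma[\pm e_{k-1}]_{t+1}.$$
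Start from (2), and iterate down to $|e_0|\le2Q_{\max}$:
$$\|Q^*-Q^{\pi_K}\|_{1,\mu}\le\sum_{t\ge1}\gamma^t\big([e_K]_t+[-e_K]_t\big)\le2\sum_{t\ge1}\sum_{j=0}^{K-1}\gamma^{t+j}\sqrt{\kappa_{t+j}}\,\epsilon_{K-j}+\frac{4\gamma^{K+1}Q_{\max}}{1-\gamma}.$$
At most $l$ pairs $(t,j)$ have $t+j=l$. The coefficients of the $\epsilon_k$ therefore sum to at most $2\psi\gamma/(1-\gamma)^2$. Increase one of them to obtain equality, and normalize. ∎

### A.2 Proof of Lemma 4.2

Put $D_f=\|f-h\|_\sigma^2$ and
$$Z_f=(f(X)-Y)^2-(h(X)-Y)^2=(f-h)(X)\,\big((f+h)(X)-2Y\big).$$
Then $|Z_f|\le4U^2$, $\mathbb EZ_f=D_f$ and $\mathbb EZ_f^2\le16U^2D_f$. Let $S_f$ be the sum of $Z_f$ over the sample, and let $\lambda=1/(32U^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, independence gives
$$\mathbb Ee^{\lambda(nD_f/2-S_f)}\le1,\qquad\mathbb Ee^{\lambda S_g}\le e^{3\lambda nD_g/2}.$$
Moving $\hat f$ to a nearest point of the net changes $Z_{\hat f}$ and $D_{\hat f}$ by at most $4U\rho$. Also $S_{\hat f}\le S_g$. Hence
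$$nD_{\hat f}/2\le\max_{f\in\text{net}}\big(nD_f/2-S_f\big)+S_g+6Un\rho.$$
Multiply by $\lambda/2$, exponentiate, and apply Cauchy–Schwarz, bounding the maximum of the exponentials by their sum. As $\tau=\lambda n/4$, this gives the claim. ∎

### A.3 Proof of Lemma 4.3

By induction, the entries of layer $l$ are bounded by $H^l$. A second induction shows that they move by at most $l\eta H^l$ when each parameter moves by at most $\eta$.

Take $1/\eta=2n(L+1)H^{L+1}$, and round all parameters toward zero to multiples of $\eta$. Two members of $\mathcal F$ with the same rounding differ by at most $N/n$. So one member for each rounding that occurs forms a net.

A rounding is described by $\bar s$ position-value pairs for each of the $N|\mathcal A|$ networks. Each pair has at most $(L+1)H^2\cdot3/\eta$ possibilities. Taking logarithms proves the lemma. ∎

### A.4 Proof of Lemma 4.4

A *table* is a function $y\mapsto b+\sum_ic_i(y-y_i)_+$ with $O(m)$ terms and parameters of size at most $m^{O(1)}$. Tables can linearly interpolate any $O(m)$ points whose coordinates have size at most $m^{O(1)}$ and whose abscissas are $m^{-O(1)}$-separated.

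A *program* computes $O(1)$ numbers in turn and outputs the last. Each number is either a table applied to an input or earlier number, or an affine combination of these with coefficients of size at most $m^{O(1)}$. A composition of boundedly many programs is a program. Since $\max(y,z)=y+(z-y)_+$, programs can take maxima and minima. They can therefore clip, and take medians of $O(1)$ numbers.

**Step 1 (Polynomials).** Let $u(y)=y(1-y)$. At the points $j/m$, $0\le j\le m$, let the table $\ell$ interpolate $u$, and let the table $z$ interpolate $j\bmod2$. Then
$$u=\ell+m^{-2}\,u\circ z\quad\text{on }[0,1].$$
Indeed, on the $j$-th cell both $u-\ell$ and $m^{-2}u\circ z$ equal $(y-\frac jm)(\frac{j+1}m-y)$.

Substituting this identity into itself shows that a program computes $u$ to accuracy $m^{-k}$, for any fixed $k$. By rescaling and $4yy'=(y+y')^2-(y-y')^2$, the same holds for products. It therefore holds for any fixed polynomial on a fixed box.

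**Step 2 (One Hölder Function).** Let $g$ be $\beta$-Hölder on a box, which we rescale to $[0,1]^t$. Put $J=\lceil m^{1/t}\rceil$ and $\theta=1/(2t+1)$. Let $\chi$ be a table equal to $j$ on $[j,j+1-\theta]$, for $0\le j\le J$. For an input $y$ and a shift $b\in\{0,\dots,2t\}$, compute
$$v_i=\chi(Jy_i+b\theta),\qquad I=\sum_{i=1}^t(J+1)^{i-1}v_i.$$
Call $b$ *good* if no $Jy_i+b\theta$ has fractional part above $1-\theta$. Each coordinate excludes at most one shift, so at least $t+1$ shifts are good.

For a good shift, $v/J$ is a grid point within $1/J$ of $y$, and the integer $I$ identifies it. There are $(J+1)^t=O(m)$ grid points. So one table per monomial, applied to $I$, returns the coefficients of the Taylor polynomial of $g$ at $v/J$.

These coefficients are $O(1)$. The value of the Taylor polynomial is a fixed polynomial in them and in $y$, which Step 1 evaluates. By Taylor's theorem, every good shift yields $g(y)+O(m^{-\beta/t})$. Good shifts form a majority, so the median over all shifts has this accuracy for every $y$.

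**Step 3 (Compositions).** Let $g=g_q\circ\dots\circ g_1\in\mathcal G$. Apply Step 2 to each component, and clip each intermediate vector to the domain of the next map. As $g_j$ is Hölder continuous with exponent $\min(\beta_j,1)$, the error after $j$ stages satisfies
$$\delta_j\le Cm^{-\beta_j/t_j}+C\delta_{j-1}^{\min(\beta_j,1)},\qquad\delta_0=0.$$
Thus $\delta_q=O(m^{-r})$. Clip the output at $\pm\|g\|_\infty$. This enforces the bound $Q_{\max}/N$ without increasing the error.

**Step 4 (Conversion to a Network).** Store each number $y$ as the pair $(y_+,(-y)_+)$. One instruction takes a layer of width $O(m)$ followed by a layer of width $O(1)$, with stored pairs copied through both. A program thus becomes a network with $L_1=O(1)$ hidden layers and $O(m)$ parameters. These are bounded by $\Lambda=m^c$ for an integer $c=O(1)$.

For $l\le L_1$, divide the $l$-th matrix by $\Lambda$ and the $l$-th bias by $\Lambda^l$. The parameters now lie in $[-1,1]$, and the final pair has been divided by $m^{cL_1}$. Copying that pair $m$ times and summing the copies multiplies it by $m$, using one wide and one narrow layer. Do this $cL_1$ times.

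Finally, carry the pair to depth $L$ with two weights per layer, and output its difference. For large $C_0$, this network fits in every $m$-rich architecture. Apply the construction to each action. ∎

### A.5 Proof of Theorem 4.1

Condition on the rounds before $k$. Then $|Y_j|\le Q_{\max}$, and the regression function is $h=TQ_{k-1}\in\mathcal G_{\rm H}^{\oplus N}$. Applying Lemma 4.4 to each summand gives $g\in\mathcal F$ with
$$\|g-h\|_\sigma^2\le CN^2m^{-2r}=O(N^2n^{\alpha^*-1}).$$
In both cases of the theorem, $\bar sL\log(nH)=O(n^{\alpha^*}(\log n)^{2\zeta})$. In general this follows from (4). For the alternating architecture it follows from $\bar s=O(m)$ and $L=O(1)$.

Lemmas 4.2 and 4.3, with $U=Q_{\max}$ and $2Q_{\max}N\le Q_{\max}^2+N^2$, now give
$$\mathbb Ee^{\tau\epsilon_k^2}\le e^{\tau\Delta},\qquad\Delta=C\big(N^2+Q_{\max}^2N|\mathcal A|(\log n)^{2\zeta}\big)n^{\alpha^*-1}.$$
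Since $y\mapsto e^{\tau y^2}$ is convex, the average $\bar\epsilon=\sum_kw_k\epsilon_k$ satisfies the same bound. Jensen's inequality gives $\mathbb E\bar\epsilon\le\sqrt\Delta$. Markov's inequality gives $\bar\epsilon^2\le\Delta+n^{\alpha^*}/\tau=O(\Delta)$ with probability at least $1-\exp(-n^{\alpha^*})$. Substitute into Lemma 4.1. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 5.1

The function $V_f-V_g$ takes values between $\inf(f-g)$ and $\sup(f-g)$. Averaging does not increase oscillation, so $\operatorname{osc}(Tf-Tg)\le\gamma\operatorname{osc}(f-g)$. Up to an additive constant, $\Pi$ is a sum of $N$ averages. ∎

### B.2 Proof of Lemma 5.2

We use DKY's Lipschitz argument on one agent at a time. Write $u=\mathbb E_\sigma u+\sum_iv_i(x^i)$ with centered $v_i$. These terms are orthogonal, so $\|v_i\|_\sigma\le\|u\|_\sigma$.

Each $v_i$ is $2B$-Lipschitz, and $h_i=\|v_i\|_\infty/(4B)\le1$. Fix a state and action maximizing $|v_i|$, and a cube in $\mathcal S$ of side $h_i$ containing that state. For that action, $|v_i|\ge2Bh_i$ throughout the cube. Hence $\|u\|_\sigma^2\ge4c_\sigma B^2h_i^{d+2}$. Now use $\operatorname{osc}u\le8B\sum_ih_i$. ∎

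### B.3 Proof of Lemma 5.3

As in DKY, we use Rademacher averages. We need four textbook inequalities (Ledoux and Talagrand, 1991; Boucheron et al., 2013), in which the $\xi_j$ are independent uniform signs.

- *Symmetrization.* For i.i.d. $Z_j$ and a bounded class of functions $\ell$, we have $\mathbb E\sup_\ell|\sum_j(\ell(Z_j)-\mathbb E\ell)|\le2\,\mathbb E\sup_\ell|\sum_j\xi_j\ell(Z_j)|$.
- *Contraction.* For $1$-Lipschitz $\varphi_j$ vanishing at zero and any bounded set of vectors $v$, we have $\mathbb E\sup_v|\sum_j\xi_j\varphi_j(v_j)|\le2\,\mathbb E\sup_v|\sum_j\xi_jv_j|$.
- *Massart.* For $v_1,\dots,v_l\in[-1,1]^p$, we have $\mathbb E\|\sum_j\xi_jv_j\|_\infty\le\sqrt{2l\log(2p)}$.
- *Bounded differences.* If changing one of $n$ independent arguments changes $G$ by at most $c$, then $\mathbb Ee^{\tau(G-\mathbb EG)}\le e^{\tau^2nc^2/8}$.

Condition on the earlier rounds, and let $h=\Pi TQ_{k-1}$. For $f\in\mathcal F$, orthogonality gives
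$$\mathcal L(f):=\mathbb E[f(X)^2-2f(X)Y]=\|f-h\|_\sigma^2-\|h\|_\sigma^2.$$
Since $Q_k$ minimizes the empirical version $\mathcal L_n$,
$$\|u_k\|_\sigma^2\le\inf_{g\in\mathcal F}\|g-h\|_\sigma^2+2G_k,\qquad G_k=\sup_{f\in\mathcal F}|\mathcal L_n(f)-\mathcal L(f)|.\tag{5}$$

For the infimum we use Maurey's sampling argument (Barron, 1993). A network of path norm at most $B$ is the mean of a random single neuron of path norm at most $B$. Average $M$ independent copies, independently for each agent and action. The result lies in $\mathcal F$ and has pointwise variance at most $NB^2/M$. By part 3 of Assumption 5.1 and passage to uniform limits, the infimum in (5) is at most $NB^2/M$.

For $G_k$, symmetrize, then contract the $4U$-Lipschitz loss and the ReLU:
$$\mathbb EG_k\le\frac{32UB}n\sum_{i,a}\mathbb E\Big\|\sum_{j:\,a_j^i=a}\xi_j(s_j^i,1)\Big\|_\infty\le32U^2\sqrt{\frac{2|\mathcal A|\log(2d+2)}n}=:\bar G.$$
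The last step uses Massart's inequality and Cauchy–Schwarz over actions.

One sample changes $G_k$ by at most $6U^2/n$. So $\mathbb Ee^{\tau(G_k-\bar G)}\le e^{9\tau^2U^4/(2n)}$ for all $\tau>0$. By convexity, the same holds for $\sum_kw_k(G_k-\bar G)$. Chernoff's bound and (5) complete the proof. ∎

### B.4 Proof of Theorem 5.1

Since $Q^*=\Pi TQ^*$, Lemma 5.1 gives $\operatorname{osc}e_k\le\operatorname{osc}u_k+N\gamma\operatorname{osc}e_{k-1}$. Put $w_k=(1-N\gamma)(N\gamma)^{K-k}$. By Lemma 5.2 and concavity,
$$\operatorname{osc}e_K\le2(N\gamma)^KQ_{\max}+\frac{c_1B}{1-N\gamma}\Big(\sum_kw_k\|u_k\|_\sigma^2\Big)^{1/(d+2)}.$$
By (2), the loss is at most $\frac\gamma{1-\gamma}\operatorname{osc}e_K$. Apply Lemma 5.3. ∎

## Appendix C. Counterexamples

These examples are not used in the proofs above. Throughout, $d=1$ and $\mathcal A=\{0,1\}$.

### C.1 The Exponent in Remark 4.1

Take $N=2$, $\gamma=\frac12$, $q=t_1=\beta_1=1$, $B_1=2$, uniform $\sigma$, and $R=-a^1-a^2$. Use a large constant depth, widths $n$, and $s^*$ as in (4). Put $w=\lfloor cs^*\rfloor/n$ for a small constant $c$.

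The next state is drawn independently of the current pair, with independent coordinates. Its second coordinate is uniform. Its first is uniform on $[0,w]$ with probability $\sqrt w$, and uniform on $[0,1]$ otherwise. Then $\kappa_t\le16$, Assumption 4.1 holds, and $Q^*=R$. We may take $Q_k=R$ for all $k<K$.

In round $K$, divide $[0,w]$ into $10wn$ equal cells. Replace agent 1's critic for action 1 by a linear interpolant on this grid. It equals $-1$ on $[w,1]$ and at the ends of cells containing a sampled $s^1$, and it equals $+1$ at the other grid points. Step 4 of Appendix A.4 realizes it with $O(wn)\le s^*$ parameters. The empirical loss remains zero, so this is a valid $Q_K$.

With probability tending to one, at most $2wn$ samples have $s^1\in[0,w]$. Then $\pi_K$ errs on a constant fraction of that interval. Its loss is at least a constant times
$$\sqrt w=\Theta\big(n^{-(1-\alpha^*)/2}(\log n)^{\xi^*/2}\big)$$
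for every $K$. This rules out the exponent $\alpha^*+\frac12$ when $\xi^*>1+2\alpha^*$.

### C.2 Proof of Proposition 5.1

We take the reward bound $R_{\max}=1$.

**(a)** Let $\sigma$ be uniform, let every transition lead to the state $\mathbf 0$, and put $b=\min(1,B/2)$. Let $R=a^1\varrho(s^1)$, where $\varrho$ is smooth, $|\varrho|\le1$, $\varrho(0)=-1$, and $\varrho=b$ on $[w,1]$. Then $Q^*=R$ is additive.

The targets in round $K$ are $R+c$ for a constant $|c|\le\gamma NB$. The function $g=ba^1+c$ lies in $\mathcal F$, and $\|g-(R+c)\|_\sigma\le2\sqrt w$. Neither (5) nor the bound on $G_K$ uses part 3 of Assumption 5.1. They give $\|Q_K-g\|_\sigma\le4\sqrt w+o(1)$ in probability.

For small $w$, chosen independently of $K$, Lemma 5.2 then gives $\operatorname{osc}(Q_K-g)<b$ with probability tending to one. On this event $\pi_K$ always plays $a^1=1$, and its loss is $\gamma/(1-\gamma)$.

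**(b)** Fix $\eta\in(0,1)$. Under $\sigma_i$, let the action be uniform and independent of the state. Let the state have mean $\eta$ and a density bounded below. The next state is $(1,\dots,1)$ with probability
$$\vartheta(x)=(1-\eta)\Big(1-\prod_i(1-s^i)\Big)+\eta a^1,$$
and is $\mathbf 0$ otherwise. Thus $\Pi\vartheta=(1-\eta)^N\sum_is^i+\eta a^1+\text{const}$.

Put $\lambda=N\gamma(1-\eta)^N$ and $\omega=\frac12N\gamma\eta\lambda^{K-1}$. For a small $b>0$ independent of $K$, define
$$Q^*=-b\Big(\sum_is^i+\omega a^1\Big),\qquad R=Q^*+\gamma bN\vartheta.$$
Then $TQ^*=Q^*$ and $|R|\le1$. For $f\in\mathcal F$, the summands of $\Pi Tf$ can be taken affine in $s^i$, with coefficients $O(b+N\gamma B)$. Assumption 5.1 therefore holds when $b/B$ and $N\gamma$ are small.

The exact iterates $\bar Q_k=(\Pi T)^k0$ are affine in $(s,a)$, and induction gives
$$\bar Q_k-Q^*=b\lambda^k\sum_is^i+bN\gamma\eta\lambda^{k-1}a^1+\text{const}\qquad(k\ge1).$$
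So the coefficient of $a^1$ in $\bar Q_K$ is $b\omega>0$. By Lemmas 5.1–5.3, $\operatorname{osc}(Q_K-\bar Q_K)\to0$ in probability as $n,M\to\infty$.

With probability tending to one, $\pi_K$ therefore always plays $a^1=1$. Its loss is $\gamma b\omega/(1-\gamma)$, a fixed positive multiple of $\lambda^K$. For any $\lambda_0<N\gamma$, including $\lambda_0=\gamma$, a small enough $\eta$ makes $\lambda>\lambda_0$. ∎
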